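\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,float}
\usepackage[numbers]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hatm}{\widehat{m}}

\begin{document}

\title{Ensemble Coupling: Exact Sampling in Nearly Linear Time\\ under Convexity or a Spectral Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm that samples exactly from two classes of random fields on arbitrary graphs, in expected time nearly linear in the size of the model. The first class consists of strongly log-concave densities on $\R^n$ whose potential is a sum of terms with Lipschitz gradients, each term involving at most $k$ variables and each variable at most $k$ terms. The cost is $n$ times a polynomial in $k$, the condition number and $\log n$. The second class has a possibly dense quadratic interaction with spectrum in $[\gamma,1-\gamma]$, and scalar site distributions whose exponential tilts have variance at most one and can be sampled and roughly located. The number of matrix--vector products is polynomial in $1/\gamma$ and $\log n$. This class includes latent Gaussian models with log-concave likelihoods and the Sherrington--Kirkpatrick model at inverse temperature below $1/4$. Costs are counted in real arithmetic and also depend polylogarithmically on the starting point. The constants in the assumptions must be known.
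\end{abstract}
{\small Keywords:} Bernoulli factory; Coupling; Exact simulation; Ising model; Latent Gaussian models; Log-concave distributions.

\section{Introduction}

An exact sampler returns a draw from the target itself, so no burn-in is needed. In high dimension, this guarantee has usually required either much more computation or much stronger assumptions than Markov chain Monte Carlo (MCMC). For state-space models, Deligiannidis, Doucet and Rubenthaler \citep{DDR} proposed Ensemble Rejection Sampling (ERS). It places an ensemble of candidate values at each of $T$ times and sums over all the resulting paths by dynamic programming, as in \citep{Neal}. Under two-sided bounds on the weights, one exact draw costs $O(T^3)$. Other exact samplers for such models include the regenerative method of \citep{LDL}, of cost $O(T^2)$ under regularity assumptions, and the rejection sampler of \citep{Chan}. These constructions use the order of time. As observed in \citep{DDR}, ERS carries over to trees. On a general graph, summing over the ensemble is intractable.

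On graphs with cycles, coupling from the past \citep{PW} has to certify that all initial states have merged. This is usually done by monotonicity \citep{BR,Wilson} or by bounding chains; see \citep{PB} for a recent study of the latter on spin glasses. Linear-time exact samplers are also known under strong spatial mixing \citep{AJ,FGY} and coupling independence \citep{CI}. Those hypotheses control the sum of the absolute influences on a site. Approximate sampling needs only Euclidean control. The Gibbs sampler mixes in a nearly linear number of updates for well-conditioned log-concave targets \citep{ALZ}, and for Ising models whose interaction has its spectrum in an interval of length less than one \citep{AJKPV,BB,EKZ}. On finite spaces, rapid mixing can be converted into exact sampling \citep{GLMP}, but for spin systems this conversion costs a further factor of order $n$, the number of sites.

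We show that Euclidean control suffices for exact sampling in nearly linear time. Theorem \ref{thm:main} covers strongly log-concave fields with smooth interactions of bounded size and degree, for any fixed condition number and on any graph. It also covers quadratic interactions, sparse or dense, under the spectral condition of \citep{BB}. There the site distributions may be discrete or have hard constraints, and we need only samples from their tilts and rough values for the means. We know of no earlier exact sampler of nearly linear cost for either class. For Ising models the spectral threshold is optimal, since approximate sampling is NP-hard beyond it \citep{GKK}.

The method has two ingredients. First, we never couple all initial states at once. We record one reference run, and ask only that each state, taken separately, can be coupled to meet it with probability at least $1/2$ given the record. A Bernoulli factory turns such meetings into regenerations, extending the construction of \citep{LDL} from atoms to couplings. Second, we build a suitable coupling from an ensemble of two values per site. A usual coupling of two tilts at distance $\Delta$ moves a site by order one with probability of order $\Delta$, which is too much in mean square. After Gaussian smoothing, we can instead change the weights of the two values continuously. The displacement is then of order $\Delta$, and the marginals remain exact.

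Section \ref{sec:static} defines the two classes and couples two fixed distributions. Section \ref{sec:dynamic} applies this coupling along a Markov chain and proves the main theorem. Section \ref{sec:examples} contains examples.

\section{Ensemble Coupling: Static Case}\label{sec:static}

\subsection{Set-up and algorithm}

We write $|\cdot|$ for the Euclidean norm and $\mu^\theta(\dd x)\propto e^{\theta\cdot x}\mu(\dd x)$ for an exponential tilt. In each model below we define a number $L\geq1$ and set $R=C_0\sqrt L$, where $C_0$ is a sufficiently large absolute constant.

\paragraph{The quadratic model (Q).}
The target is $\pi(\dd x)\propto e^{x^\top Jx/2}\prod_{i=1}^nq_i(\dd x_i)$. The matrix $J$ is symmetric, and the $q_i$ are probability measures on $\R$ with finite Laplace transforms. For known $\gamma\in(0,1/2]$ and $b\geq1$, we assume that:
\begin{itemize}
\item the spectrum of $J$ lies in $[\gamma,1-\gamma]$, and every tilt $q_i^t$ has variance at most $1$;
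\item we can multiply vectors by $J$, sample from $q_i^t$, and evaluate a deterministic measurable function $\hatm_i(t)$ that is within $b$ of the mean of $q_i^t$.
\end{itemize}
Set $\hatm(\theta)=(\hatm_i(\theta_i))_i$, $M=|\hatm(0)|+(b+2)\sqrt n$, $L=b^2+\log(M/\gamma)$ and $k=\ell=1$.

\paragraph{The sparse model (S).}
The target has density proportional to $e^{-U}$, where $U(x)=\sum_{S\in\mathcal S}U_S(x_S)$. Each set $S$ has at most $k$ sites and each site lies in at most $k$ sets. For known $0<\alpha\leq\beta$, the function $U$ is $\alpha$-strongly convex and each $\nabla U_S$ is $\beta$-Lipschitz. We can evaluate $U_S$ and $\nabla U_S$. Set
\[
\kappa=\frac\beta\alpha,\quad M=\frac{|\nabla U(0)|}{\sqrt\beta}+4\sqrt n,\quad L=\log(M\kappa k),\quad
\varepsilon=\frac1{12k^3R^2},\quad\gamma=\frac\varepsilon\kappa,\quad\ell=k^2R^2,\quad b=2.
\]
We rescale the variables, replacing $U_S$ by $u_S(x)=U_S(\sqrt{\varepsilon/\beta}\,x)$. Then $\nabla u_S$ is $\varepsilon$-Lipschitz and $U_0(x)=\sum_Su_S(x_S)-\gamma|x|^2/2$ is convex. Put $J=(1-\gamma)I$ and $q_i=\N(0,1/(1-\gamma))$. Let $\hatm(\theta)$ be the first iterate of the contraction $x\mapsto\theta-\nabla U_0(x)$, started at $0$, for which $|x-\theta+\nabla U_0(x)|\leq1$.

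\medskip
Both targets now have the form
\begin{equation}\label{eq:common}
\pi(\dd x)\propto e^{x^\top Jx/2}\mu(\dd x),\qquad
\mu(\dd x)\propto\exp\Big\{-\sum_{S\in\mathcal S}u_S(x_S)\Big\}\prod_iq_i(\dd x_i),
\end{equation}
with $\mathcal S=\emptyset$ in (Q). Every $\mu^\theta$ has covariance at most $I$. In (S), this follows from the Brascamp--Lieb inequality \citep{BL}, by which a $1$-strongly log-concave law satisfies $\operatorname{Var}f\leq\E|\nabla f|^2$. Hence, if $X\sim\mu^\theta$ and $m(\theta)=\E X$,
\begin{equation}\label{eq:tilts}
|m(\theta')-m(\theta)|\leq|\theta'-\theta|,\qquad\E e^{v\cdot(X-m(\theta))}\leq e^{|v|^2/2}.
\end{equation}

Fix
\[
s=\frac{\gamma}{400R^4\ell^3}.
\]
Let $\nu^\theta$ be the law of $Y=sX+\zeta$, where $X\sim\mu^\theta$ and $\zeta\sim\N(0,I)$ are independent. The law of $X$ given $Y=y$ is $\mu^{\theta,y}(\dd x)\propto e^{-|y-sx|^2/2}\mu^\theta(\dd x)$. Our aim in this section is to turn a sample from $\nu^\theta$ into a nearby sample from $\nu^{\theta'}$. We use samples from $\mu^\theta$ and $\mu^{\theta,y}$, which Lemma \ref{lem:implementation} will provide.

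For two configurations $x,x^*$, define
\[
w_S=e^{-u_S(x_S)-u_S(x_S^*)},\qquad
\widehat w_S=\exp\Big\{-2u_S\Big(\frac{x_S+x_S^*}2\Big)-\frac\varepsilon4|x_S^*-x_S|^2\Big\}.
\]
Taylor expansion at the midpoint gives
\begin{equation}\label{eq:bond}
0\leq1-\widehat w_S/w_S\leq\varepsilon|x_S^*-x_S|^2/2.
\end{equation}
Call site $i$ \emph{distant} if $|\hatm_i(\theta')-\hatm_i(\theta)|>R/2$, where $\hatm_i$ now denotes the $i$th coordinate of $\hatm$. Call it \emph{rigid} if it is distant or shares a set $S$ with a distant site.

Let $\Phi$ be the standard normal distribution function. For $p\in(0,1)$ and $a\geq0$, let $\tau(p,a,z)$ be the solution $t$ of
\begin{equation}\label{eq:tau}
(1-p)\Phi(z+t)+p\Phi(z+t-a)=p\Phi(z)+(1-p)\Phi(z-a).
\end{equation}
Thus $z\mapsto z+\tau(p,a,z)$ is the increasing map that exchanges the weights of a mixture of $\N(0,1)$ and $\N(a,1)$. We assign unit cost to real arithmetic, comparisons, elementary functions, uniform and normal variates, and $\tau$. Section \ref{sec:settings} shows how to do without $\tau$.

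\begin{algorithm}[H]
\caption{\textbf{Ensemble coupling}, with input $(\theta,\theta',y)$}\label{alg:couple}
\begin{enumerate}
\item Independently, sample $X\sim\mu^{\theta,y}$, $X^*\sim\mu^{\theta'}$ and uniform variables $V_S$ on $[0,1]$, $S\in\mathcal S$.
\item Declare $S$ \emph{open} if $V_S\leq1-\widehat w_S/w_S$, evaluated at $(X,X^*)$. The \emph{clusters} are the components into which the open sets join the sites. A cluster is rigid if it contains a rigid site.
\item On a cluster $C$ that is rigid, or on which $X_C=X_C^*$, set $Y_C'=y_C+s(X_C^*-X_C)$.
\item On any other cluster, set $Y'_C=y_C+\tau(p,a,z)v$, where
\[
v=\frac{X_C^*-X_C}{|X_C^*-X_C|},\quad a=s|X_C^*-X_C|,\quad z=v\cdot(y_C-sX_C),\quad
\log\frac p{1-p}=(\theta'-\theta)_C\cdot(X_C^*-X_C).
\]
\item Output $Y'$.
\end{enumerate}
\end{algorithm}

\subsection{Proof of correctness}

Step 2 is a cluster representation for two replicas, of the kind used in \citep{RMC,Sheffield}. It makes the model embedded in the ensemble factorize, and so takes the place of dynamic programming.

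\begin{lem}\label{lem:swap}
Let $X,X^*$ be independent, with laws proportional to $e^{\sum_if_i(x_i)}\mu(\dd x)$ and $e^{\sum_if_i^*(x_i)}\mu(\dd x)$. Form clusters as in Step 2. Let $\mathcal F$ be generated by the open sets and the unordered pairs $\{X_C,X_C^*\}$. Given $\mathcal F$, the ordered pairs $(X_C,X_C^*)$ are independent, and the log-odds of $(x_C,x_C^*)$ against $(x_C^*,x_C)$ are
\[
\lambda_C=\sum_{i\in C}\big\{(f_i^*-f_i)(x_i^*)-(f_i^*-f_i)(x_i)\big\}.
\]
In particular, $\E[X_C^*-X_C\mid\mathcal F]=\tanh(\lambda_C/2)(X_C^*-X_C)$, and the conditional laws of $X_C$ and $X_C^*$ are within $|\lambda_C|/2$ in total variation.
\end{lem}

\begin{proof}
With respect to $\prod_iq_i(\dd x_i)q_i(\dd x_i^*)$, the joint density of the configurations and the open sets is proportional to
\[
e^{\sum_i\{f_i(x_i)+f_i^*(x_i^*)\}}\prod_{S\text{ not open}}\widehat w_S\prod_{S\text{ open}}(w_S-\widehat w_S).
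\]
The factor $\widehat w_S$ is invariant under exchanging $x_i$ and $x_i^*$ at any site. The factor $w_S$ is invariant under exchanging them on all of $S$. An exchange on a cluster $C$ therefore changes only the first factor, which it multiplies by $e^{-\lambda_C}$. That factor is a product over clusters, and the claims follow.
\end{proof}

\begin{prop}\label{prop:exact}
If the input $y$ of Algorithm \ref{alg:couple} has law $\nu^\theta$, then $Y'\sim\nu^{\theta'}$.
\end{prop}

\begin{proof}
In this case $X\sim\mu^\theta$, and $\zeta=y-sX$ is standard normal and independent of $(X,X^*,V)$. Apply Lemma \ref{lem:swap} and condition on $\mathcal F$. The clusters are then independent, and the choice between Steps 3 and 4 is determined. In Step 3, $Y'_C=sX_C^*+\zeta_C$. In Step 4, the laws of $y_C$ and of $sX_C^*+\zeta_C$ are mixtures of the same two normal laws, with exchanged weights. Step 4 applies the increasing map between them in the direction joining their centres, and fixes the orthogonal component. This map is the same for both orderings of the pair, so it is $\mathcal F$-measurable. Hence $Y'$ and $sX^*+\zeta$ have the same conditional law.
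\end{proof}

We next bound the displacement for a \emph{fixed} input. Say that $y$ is \emph{regular} for $\theta$ if $\|y-s\hatm(\theta)\|_\infty\leq R$. In (S), both $U_1=U_0$ and $U_1=U_0+s^2|\cdot|^2/2$ are convex and satisfy
\begin{equation}\label{eq:rows}
|\partial_iU_1(x)-\partial_iU_1(x')|\leq\sum_ja_{ij}|x_j-x_j'|,\qquad\sum_ja_{ij}\leq3\varepsilon k^2\leq\frac1{4R^2},
\end{equation}
with the symmetric coefficients $a_{ij}=\varepsilon\,\#\{S\ni i,j\}+(\gamma+s^2)1_{i=j}$.

\begin{lem}\label{lem:tails}
In both models, $\|\hatm(\theta)-m(\theta)\|_\infty\leq b$ and $M\geq|m(0)|+2\sqrt n$. If $X\sim\mu^\theta$, or if $X\sim\mu^{\theta,y}$ with $y$ regular, then
\[
\Prob(|X_i-\hatm_i(\theta)|>b+t)\leq2e^{-t^2/4},\qquad t\geq0.
\]
\end{lem}

\begin{proof}
In (Q), everything except the bound under $\mu^{\theta,y}$ follows from the definitions and (\ref{eq:tilts}). Put $\xi=X_i-m_i(\theta)$ and $v=y_i-sm_i(\theta)$, so that $|v|\leq2R$. The density of the $i$th marginal of $\mu^{\theta,y}$ with respect to that of $\mu^\theta$ is $g/\E g$, where $g=e^{sv\xi-s^2\xi^2/2}$. Jensen's inequality gives $\E g\geq e^{-s^2/2}$, and (\ref{eq:tilts}) gives $\E g^2\leq e^{8s^2R^2}$. The density thus has second moment at most $2$. The claim follows from the Cauchy--Schwarz inequality and $\mu^\theta(|\xi|>t)\leq2e^{-t^2/2}$.

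In (S), let $\widetilde m$ be the mean of $\mu^{\theta,y}$. Integration by parts gives $(1+s^2)\widetilde m=\theta+sy-\E\nabla U_0(X)$. Subtract $(1+s^2)\hatm(\theta)$, and use (\ref{eq:rows}), the definition of $\hatm$ and $\operatorname{Var}X_i\leq1$. For $d=\|\widetilde m-\hatm(\theta)\|_\infty$ we obtain $d\leq1+sR+(d+1)/4$, so $d\leq2$. The tilts of $\mu^{\theta,y}$ are $1$-strongly log-concave, so the second bound in (\ref{eq:tilts}) holds around $\widetilde m$. This gives the tail bound. Setting $s=0$ treats $\mu^\theta$. The same argument puts $m(0)$ within $2$, in each coordinate, of the mode of $\mu$. That mode has norm at most $|\nabla U_0(0)|\leq|\nabla U(0)|/\sqrt\beta$, which gives the bound on $M$.
\end{proof}

Call a quantity \emph{moderate} if it is at most a fixed power of $Re^L$. The quantities $n,M,k,\ell,1/\gamma$ and $1/s$ are moderate. Call a quantity \emph{negligible} if it is at most a moderate quantity times $e^{-cR^2}$, for an absolute $c>0$. Only finitely many powers and constants $c$ occur below. Since $L=R^2/C_0^2$, we can choose $C_0$ so that each negligible quantity is smaller than the reciprocal of each moderate one with which we compare it.

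\begin{prop}\label{prop:move}
There is a negligible $\delta$ with the following property. For all $\theta,\theta'$ and every $y$ regular for $\theta$, the vectors $\Delta=\theta'-\theta$ and $W=(Y'-y)/s$ satisfy
\[
|\E W|\leq(1+\gamma/4)|\Delta|+\delta,\qquad(\E|W|^2)^{1/2}\leq5R^2\ell|\Delta|+\delta.
\]
\end{prop}

\begin{proof}
Write $m=m(\theta)$ and $m'=m(\theta')$. Let $\E^\circ$ refer to Steps 1 and 2 with $X\sim\mu^\theta$ in place of $X\sim\mu^{\theta,y}$. Define $W^0_C=X_C^*-X_C$ on rigid clusters. On the others, define $W_C^0=\tanh(\lambda_C/2)(X_C^*-X_C)$, where $\lambda_C=\Delta_C\cdot(X_C^*-X_C)$. Lemma \ref{lem:swap} gives
\begin{equation}\label{eq:ideal}
|\E^\circ W^0|=|m'-m|\leq|\Delta|.
\end{equation}
We will compare $W$ with $W^0$, and $\E$ with $\E^\circ$.

\emph{Blocks.} Say that $S$ is \emph{marked} if $V_S\leq1/(8k^2)$, and call the components formed by the marked sets \emph{blocks}. They are independent of $(X,X^*)$. In (Q) they are singletons. In (S), explore the block of a site by revealing one mark at a time. If it has more than $\ell$ sites, then at least $\ell/k$ of the first $\ell k$ trials succeed. This has probability at most $(e/8)^{\ell/k}\leq e^{-R^2}$. By (\ref{eq:bond}), an open set on which $\|X_S^*-X_S\|_\infty\leq R$ is marked.

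\emph{Marginals.} We claim that, for a fixed set $B$ of at most $\ell$ sites,
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(\mu_B^{\theta,y},\mu_B^\theta)\leq sR^2\ell^2.
\end{equation}
Apply Lemma \ref{lem:swap} to independent draws from $\mu^\theta$ and $\mu^{\theta,y}$, for which $(f_i^*-f_i)(x)=-(y_i-sx)^2/2$. Outside an event of negligible probability, both draws are within $R/4$ of $\hatm(\theta)$ in every coordinate, and all blocks have at most $\ell$ sites. Then every cluster lies in a block, and $|\lambda_C|\leq\ell s(R/2)(R+sR/4)\leq sR^2\ell$. At most $\ell$ clusters meet $B$, so the conditional laws on $B$ are within $sR^2\ell^2/2$. Averaging proves (\ref{eq:tv}).

\emph{A good event.} Return to the algorithm. Let $\mathcal E$ be the event that all blocks have at most $\ell$ sites and that, for all $i$,
\begin{equation}\label{eq:local}
|X_i-\hatm_i(\theta)|\leq R/4,\qquad|X_i^*-\hatm_i(\theta')|\leq R/4.
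\end{equation}
Its complement has negligible probability under both $\E$ and $\E^\circ$. On $\mathcal E$, we have $|X_i^*-X_i|\leq R$ unless $i$ is distant. An open unmarked set therefore contains a distant site, and consists of rigid sites.

\emph{Localization.} Define $\widetilde W=0$ if some block has more than $\ell$ sites. Otherwise, for each block $B$, put $\widetilde W_B=0$ if (\ref{eq:local}) fails at a site of $B$. If it holds throughout $B$, define $\widetilde W_B$ in the same way as $W_B^0$, but forming clusters from the sets that are both open and marked. On $\mathcal E$, the omitted open sets only join clusters that are already rigid, so $\widetilde W=W^0$. Given $V$, the vector $\widetilde W_B$ is a function of $(X_B,X_B^*)$. Using $|\tanh t|\leq|t|$ on non-rigid clusters, and $|X_i^*-X_i|\leq|m_i'-m_i|+R$ on rigid ones, we get
\[
|\widetilde W_B|\leq K_B:=R^2\ell|\Delta_B|+|m_B'-m_B|+R\sqrt\ell\,1\{B\text{ has a rigid site}\}.
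\]
A distant site has $|m_i'-m_i|\geq R/4$, so there are at most $16k^2|\Delta|^2/R^2$ rigid sites. As $k^2\leq\ell$,
\begin{equation}\label{eq:size}
\Big(\sum_BK_B^2\Big)^{1/2}\leq(R^2\ell+1+4k\sqrt\ell)|\Delta|\leq2R^2\ell|\Delta|.
\end{equation}
Condition on $V$, apply (\ref{eq:tv}) on each block, and average. This yields
\begin{equation}\label{eq:bias}
|\E\widetilde W-\E^\circ\widetilde W|\leq2sR^2\ell^2\cdot2R^2\ell|\Delta|.
\end{equation}

\emph{The increasing map.} Both mixture distribution functions in (\ref{eq:tau}) lie between $\Phi(\cdot-a)$ and $\Phi$, so $|\tau|\leq a$. Equation (\ref{eq:tau}) can be rewritten as
\[
\int_0^\tau\{(1-p)\Phi'(z+r)+p\Phi'(z+r-a)\}\,\dd r=(2p-1)\int_{z-a}^z\Phi'(r)\,\dd r.
\]
All arguments of $\Phi'$ lie in $[z-2a,z+a]$. Hence $\tau=(2p-1)ae^\vartheta$ with $|\vartheta|\leq3a(|z|+2a)$, and $2p-1=\tanh(\lambda_C/2)$. On $\mathcal E$, a non-rigid cluster lies in a block and has $a\leq sR\sqrt\ell$ and $|z|\leq2R\sqrt\ell$. Consequently
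\begin{equation}\label{eq:relative}
|W-W^0|\leq24sR^2\ell\,|W^0|\quad\text{on }\mathcal E.
\end{equation}

\emph{Conclusion.} Each of $|W|,|W^0|,|\widetilde W|$ is at most $|X^*-X|$. By Lemma \ref{lem:tails}, the $L^4$ norm of the latter is at most $|\Delta|+R\sqrt n$ under either expectation. By H\"older's inequality, the contributions of $\mathcal E^c$ have $L^2$ norm at most $\delta'(1+|\Delta|)$, with $\delta'$ negligible. Combining (\ref{eq:ideal}) and (\ref{eq:size})--(\ref{eq:relative}) gives
\begin{align*}
|\E W|&\leq(1+52sR^4\ell^3)|\Delta|+4\delta'(1+|\Delta|),\\
(\E|W|^2)^{1/2}&\leq4R^2\ell|\Delta|+\delta'(1+|\Delta|).
\end{align*}
Since $52sR^4\ell^3=0.13\gamma$, the result follows.
\end{proof}

\section{Ensemble Coupling: Dynamic Case}\label{sec:dynamic}

\subsection{Algorithm}

We use the Gaussian auxiliary variable that underlies both \citep{BB} and the proximal sampler of \citep{LST}. Consider the joint law proportional to
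\begin{equation}\label{eq:joint}
\exp\{x^\top J\phi-\phi^\top J\phi/2\}\,\mu(\dd x)\,\dd\phi.
\end{equation}
Its $x$-marginal is $\pi$, and its conditionals are $x\mid\phi\sim\mu^{J\phi}$ and $\phi\mid x\sim\N(x,J^{-1})$. Let $\Lambda$ be the log-Laplace transform of $\mu$. The $\phi$-marginal is $\rho\propto e^{-\Psi}$, where
\begin{equation}\label{eq:psi}
\Psi(\phi)=\tfrac12\phi^\top J\phi-\Lambda(J\phi),\qquad\tfrac\gamma2I\preceq J-J^2\preceq\nabla^2\Psi\preceq I.
\end{equation}
In particular, (\ref{eq:joint}) can be normalized. We need two moves on $\phi$.

The \emph{small step} draws $Y\sim\nu^{J\phi}$ and $G\sim\N(0,\Sigma)$ independently, where $\Sigma=(2-s^2)J^{-1}-I$. It moves to
\begin{equation}\label{eq:step}
\phi'=(1-s^2)\phi+sY+sG.
\end{equation}
Writing $Y=sx+\zeta$, we have $\phi'-x=(1-s^2)(\phi-x)+s(\zeta+G)$. The last term has covariance $\{1-(1-s^2)^2\}J^{-1}$. The step therefore preserves $\N(x,J^{-1})$, and hence $\rho$.

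The \emph{return move} proposes $\phi^*\sim\N(0,8\gamma^{-1}I)$. With $u=\phi^*-\phi$ and $K=\lceil32/\gamma\rceil$, it draws independent $x^j\sim\mu^{J(\phi+ju/K)}$ for $0\leq j<K$. It accepts $\phi^*$ with probability $1\wedge e^A$, where
\[
A=\frac1K\sum_{j=0}^{K-1}u^\top Jx^j+\frac12\big(\phi^\top J\phi-\phi^{*\top}J\phi^*\big)+\frac\gamma{16}\big(|\phi^*|^2-|\phi|^2\big).
\]
The use of an independence proposal to tame an unbounded space is due to Murdoch \citep{Murdoch}. The intermediate draws remove the unknown $\Lambda$, as in the bridging scheme of \citep{MGM}.

Set $H=\lceil R^2/(\gamma s^2)\rceil$. Let $P$ be the following kernel on $x$: draw $\phi\sim\N(x,J^{-1})$, make one return move and $H$ small steps, and draw the new state from $\mu^{J\phi}$.

A \emph{reference run} makes $H$ small steps from $\overline\phi_0=0$, using variables $(\overline Y_t,G_t)$, and then draws $\overline X\sim\mu^{J\overline\phi_H}$. Its record is
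\[
\Xi=\big((\overline Y_t,G_t)_{0\leq t<H},\overline X\big).
\]
The draws of $x$ used to generate the $\overline Y_t$ are not recorded. Let $\mathcal G$ be the set of records in which each $\overline Y_t$ is regular for $J\overline\phi_t$ and $\|\overline X-\hatm(J\overline\phi_H)\|_\infty\leq R$. Membership of $\mathcal G$ can be checked.

\begin{algorithm}[H]
\caption{\textbf{Following a reference run}, with input $(x,\Xi)$}\label{alg:follow}
\begin{enumerate}
\item Sample $\phi\sim\N(x,J^{-1})$ and apply the return move to obtain $\phi_0$.
\item For $t=0,\dots,H-1$, obtain $Y_t$ from Algorithm \ref{alg:couple} with input $(J\overline\phi_t,J\phi_t,\overline Y_t)$, and set $\phi_{t+1}=(1-s^2)\phi_t+sY_t+sG_t$.
\item Sample $X^*\sim\mu^{J\phi_H}$. With probability $1\wedge\exp\{(\phi_H-\overline\phi_H)^\top J(\overline X-X^*)\}$ output $\overline X$. Otherwise output $X^*$.
\end{enumerate}
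\end{algorithm}

Let $Q(x,\Xi,\cdot)$ be the law of this output, and let $p(x,\Xi)=Q(x,\Xi,\{\overline X\})$. We cannot compute $p(x,\Xi)$, but each call to Algorithm \ref{alg:follow} with the same input flips a coin with this probability. By \citep[Propositions 1, 2 and 4]{LDL}, a coin of unknown probability $p\geq1/2$ can be turned into a coin of probability $1/(4p)$, using at most $22$ flips on average. This Bernoulli factory implements Step 3 below.

\begin{algorithm}[H]
\caption{\textbf{Exact sampling}}\label{alg:exact}
\begin{enumerate}
\item Sample records until one lies in $\mathcal G$, and set $x$ equal to its $\overline X$.
\item Sample a fresh record $\Xi$ and then $X'\sim Q(x,\Xi,\cdot)$.
\item If $\Xi\in\mathcal G$ and $X'=\overline X$, flip a coin of probability $1/(4p(x,\Xi))$. On heads, output $x$ and stop.
\item Set $x=X'$ and go to Step 2.
\end{enumerate}
\end{algorithm}

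\subsection{Theoretical results}

Algorithm \ref{alg:exact} makes sense for any Markov chain with a reference run. We analyze it in that generality, because we will use it twice. The mixture representation in the proof is that of the multigamma coupler \citep{MG}.

\begin{prop}\label{prop:regen}
Let $P$ be a Markov kernel with invariant law $\pi$. Let $\Xi$ be a random record that determines a state $\overline X$. Suppose that a kernel $Q$ and a set $\mathcal G$ satisfy
\begin{equation}\label{eq:conditions}
\E Q(x,\Xi,\cdot)=P(x,\cdot),\qquad\Prob(\Xi\in\mathcal G)\geq\tfrac12,\qquad p(x,\xi)\geq\tfrac12
\end{equation}
for all $x$ and all $\xi\in\mathcal G$. Then Algorithm \ref{alg:exact} outputs an exact sample from $\pi$. Its expected cost is at most an absolute constant times the expected cost of generating and checking $\Xi$ and then sampling $Q(x,\Xi,\cdot)$, for an independent $x\sim\pi$.
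\end{prop}

\begin{proof}
Let $\eta$ be the law of $\overline X$ given $\Xi\in\mathcal G$, and put $r=\Prob(\Xi\in\mathcal G)/4\geq1/8$. In a round that starts from $x$,
\[
\Prob(\text{stop},\,X'\in D)=\E\Big[1\{\Xi\in\mathcal G,\ \overline X\in D\}\,\frac{p(x,\Xi)}{4p(x,\Xi)}\Big]=r\eta(D).
\]
This does not depend on $x$. Rounds that continue thus follow the nonnegative kernel $N(x,\cdot)=P(x,\cdot)-r\eta$, of mass $1-r$. The output has law $r\sum_{j\geq0}\eta N^j$. Iterating $\pi=\pi P=r\eta+\pi N$ shows that this law is $\pi$.

It follows that the expected occupation measure of $x$ is $\sum_j\eta N^j=\pi/r\leq8\pi$. Given $(x,\Xi)$, a round makes at most $23$ calls to $Q$ on average. Step 1 uses at most two records on average. Wald's identity gives the cost bound.
\end{proof}

\begin{lem}\label{lem:return}
The return move preserves $\rho$. From any starting point, it ends in the ball $\{|\phi|\leq64M/\gamma\}$ with probability at least $15/16$.
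\end{lem}

\begin{proof}
Consider the involution that exchanges $\phi$ with $\phi^*$ and reverses the order of the $x^j$. It replaces the tilt $J(\phi+ju/K)$ of $x^j$ by $J(\phi+(j+1)u/K)$. In the ratio of the joint densities, the normalizing constants of these tilts telescope and cancel the terms $\Lambda$ in $\rho$. The ratio is $e^A$, so the move is a Metropolis--Hastings step.

Since $n\leq M^2$, Markov's inequality gives $|\phi^*|^2\leq256M^2/\gamma$ with probability at least $31/32$. Such a proposal lies in the ball. It remains to show that it is likely to be accepted when $|\phi|>64M/\gamma$. In that case $|u|\leq2|\phi|$.

Given $\phi^*$, the mean of the first term of $A$ is a Riemann sum for $\Lambda(J\phi^*)-\Lambda(J\phi)$. By (\ref{eq:tilts}), its error is at most $|u|^2/(2K)$. The variance of that term is at most $|u|^2/K$. By Chebyshev's inequality, with probability at least $31/32$,
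\[
A\geq\Psi(\phi)-\Psi(\phi^*)-\frac{\gamma|\phi|^2}{16}-\frac{|u|^2}{2K}-|u|
\geq\frac{\gamma|\phi|^2}8-2M|\phi|-\frac{128M^2}\gamma>0.
\]
The second inequality uses (\ref{eq:psi}), $\Psi(0)=0$ and $|\nabla\Psi(0)|\leq|m(0)|\leq M-1$.
\end{proof}

\begin{prop}\label{prop:meet}
In both models, $P$ preserves $\pi$, and the reference run and Algorithm \ref{alg:follow} satisfy (\ref{eq:conditions}).
\end{prop}

\begin{proof}
Invariance holds because both moves preserve $\rho$. For the first condition, generate the reference and its follower together, in time order. Given their joint past, $\overline Y_t\sim\nu^{J\overline\phi_t}$. By Proposition \ref{prop:exact}, $Y_t\sim\nu^{J\phi_t}$, independently of $G_t$. The follower thus makes small steps. Step 3 of Algorithm \ref{alg:follow} returns the second coordinate after a Metropolis exchange of $(\overline X,X^*)$. This exchange preserves $\mu^{J\overline\phi_H}\otimes\mu^{J\phi_H}$, so the output has law $P(x,\cdot)$.

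By Lemma \ref{lem:tails} and a union bound, $\Prob(\Xi\notin\mathcal G)$ is negligible, since $n$ and $H$ are moderate. This gives the second condition.

For the third, fix $x$ and a record in $\mathcal G$. Put $D_t=\phi_t-\overline\phi_t$. Then $D_{t+1}=(1-s^2)D_t+s^2W$, and Proposition \ref{prop:move} applies to $W$ with $|\Delta|=|JD_t|\leq(1-\gamma)|D_t|$. Write $\E_t$ for expectation given the past of the follower. We obtain
\begin{align*}
|\E_tD_{t+1}|&\leq(1-3\gamma s^2/4)|D_t|+s^2\delta,\\
\E_t|D_{t+1}-\E_tD_{t+1}|^2&\leq50s^4R^4\ell^2|D_t|^2+2s^4\delta^2.
\end{align*}
We have $50s^2R^4\ell^2\leq\gamma/4$. We also have $\{(1-h)a+c\}^2\leq(1-h)a^2+c^2/h$ for $h\in(0,1)$. Hence
\[
\E_t|D_{t+1}|^2\leq(1-\gamma s^2/2)|D_t|^2+2s^2\delta^2/\gamma.
\]
Condition on $|D_0|\leq64M/\gamma$, which has probability at least $15/16$ by Lemma \ref{lem:return}. Then
\[
\E|D_H|^2\leq e^{-R^2/2}(64M/\gamma)^2+4\delta^2/\gamma^2,
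\]
which is negligible. Given $D_H$, the mean of $|\overline X-X^*|$ is at most $2R\sqrt n+|D_H|$. Step 3 therefore rejects $\overline X$ with probability at most $2R\sqrt n\,\E|D_H|+\E|D_H|^2$. This is negligible too, so $p(x,\xi)\geq1/2$.
\end{proof}

It remains to supply the random variables that the algorithms use.

\begin{lem}\label{lem:implementation}
\begin{enumerate}
\item[(a)] In (Q), a sample from $\mu^{\theta,y}$ takes $O(n)$ one-dimensional draws on average over $y\sim\nu^\theta$. An exact sample from $\N(0,\Sigma)$ or $\N(0,J^{-1})$ takes $O(L/\gamma)$ products with $J$ and vector operations on average.
\item[(b)] In (S), an exact sample from $\mu^\theta$ or $\mu^{\theta,y}$ has expected cost $O\big(n(kL)^{C}\log(2+|\theta|+|y|)\big)$, for an absolute constant $C$. For $\mu^\theta$, read $y=0$ in this bound.
\end{enumerate}
\end{lem}

\begin{proof}
(a) At site $i$, put $c=\hatm_i(\theta)$ and $v=y_i-sc$. Propose $X\sim q_i^{\theta_i+sv}$, and accept with probability $e^{-s^2(X-c)^2/2}$. This samples the required marginal. The proposal satisfies $\E(X-c)^2\leq1+(b+s|v|)^2$. By Jensen's inequality, the mean number of trials is at most $2e^{s^4v^2}$. By (\ref{eq:tilts}), this has bounded mean under $\nu^\theta$.

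Next, write
\[
\Sigma^{1/2}=\sqrt{2-s^2}\,\{I-(I-J)\}^{-1/2}\{I-J/(2-s^2)\}^{1/2}.
\]
Truncate both binomial series after $O(L/\gamma)$ terms and multiply by $1+1/(8n)$. This gives a polynomial $F$ in $J$ with $\Sigma\preceq F^2\preceq(1+1/n)\Sigma$. Propose $G=F\zeta$, with $\zeta$ standard normal. Accept if a standard exponential variable exceeds $(G^\top\Sigma^{-1}G-|\zeta|^2)/2$. This is rejection sampling for $\N(0,\Sigma)$, with acceptance probability at least $(1+1/n)^{-n/2}\geq e^{-1/2}$.

To decide the comparison, sum $\Sigma^{-1}=\sum_{j\geq1}\{J/(2-s^2)\}^j$ term by term. After $j$ terms, the error in the quadratic form is at most $3(2/3)^j|G|^2$. The exponential variable has bounded density, so $O(L)$ terms suffice on average. Finally, $(G+\zeta')/\sqrt{2-s^2}\sim\N(0,J^{-1})$ for an independent standard normal $\zeta'$.

(b) The target is proportional to $\exp\{-|x|^2/2+\theta_1\cdot x-U_1(x)\}$, with $U_1$ as in (\ref{eq:rows}) and $\theta_1$ equal to $\theta$ or $\theta+sy$. Iterate $x\mapsto\theta_1-\nabla U_1(x)$ from $0$ until the gradient of the log-density has norm at most $1$. This takes $O(\log(M+|\theta_1|))$ iterations. Move the origin to the point found. The target becomes
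\[
\omega\propto e^{-|x|^2/2-U_2(x)},
\]
where $U_2$ is convex, satisfies (\ref{eq:rows}), and has $U_2(0)=0$ and $|\nabla U_2(0)|\leq1$. We apply Proposition \ref{prop:regen} to $\omega$. The kernel consists of an independence Metropolis step with proposal $\N(0,2I)$, followed by $H'=\lceil\log_2(80n^{3/2})\rceil$ systematic Gibbs sweeps.

In the Metropolis step, the proposal has norm at most $4\sqrt n$ with probability at least $7/8$. The importance weight is $e^{-|x|^2/4-U_2(x)}$, and $-|x|\leq U_2(x)\leq|x|+|x|^2/4$. The weight is thus at least $e^{-12n}$ at such a proposal, and at most $e^{-15n}$ when $|x|\geq10\sqrt n$. From any state, the step ends in $\{|x|\leq10\sqrt n\}$ with probability at least $7/8$.

The reference consists of $H'$ Gibbs sweeps from $0$. Its record contains all the values drawn, and is good if they all lie in $[-R/2,R/2]$. Each full conditional is $1$-strongly log-concave. When the other coordinates lie in that interval, integration by parts and (\ref{eq:rows}) put its mean in $[-2,2]$. So the record is good except with negligible probability.

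The follower makes the Metropolis step and then copies the reference as follows. At an update of site $i$, let $\overline f$ and $f$ be the full conditionals at the reference state $\overline x$ and the follower's state $x$. Let $\overline t$ be the recorded draw from $\overline f$. Draw $t^*\sim f$, apply a Metropolis exchange for $\overline f\otimes f$ to $(\overline t,t^*)$, and keep the second coordinate $t$. As in Proposition \ref{prop:meet}, the follower is marginally a Gibbs sampler.

Fix a good record. The function $\log(f/\overline f)$ is Lipschitz with constant $h=\sum_{j\neq i}a_{ij}|x_j-\overline x_j|$. The exchange is therefore rejected with probability at most $h|t^*-\overline t|$. Along the geometric interpolation from $\overline f$ to $f$, the derivative of the mean is a covariance, which is at most $h$ in absolute value by the Brascamp--Lieb inequality. Hence $\E|t^*-\overline t|^2\leq(R+h+1)^2$. Treating $h\leq1$ and $h>1$ separately gives
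\[
\E|t-\overline t|\leq(R+2)^2h,\qquad\Prob(t\neq\overline t)\leq(R+2)h.
\]
By (\ref{eq:rows}), $\max_i\E|x_i-\overline x_i|$ is at least halved by each sweep. If the sweeps start with $|x|\leq10\sqrt n$, the two runs agree at the end except with probability $10n^{3/2}2^{-H'}\leq1/8$. Thus (\ref{eq:conditions}) holds.

Finally, a full conditional is proportional to $e^{-t^2/2-u(t)}$, where $u$ is convex and $u'$ is $1/4$-Lipschitz. Iterating $t\mapsto-u'(t)$ finds $t_0$ with $|t_0+u'(t_0)|\leq1$ in $O(\log(2+|x|))$ steps. Replacing $u$ by its tangent at $t_0$ gives a Gaussian rejection envelope with acceptance probability at least $e^{-1/4}$. The mean of $\log(2+|x|)$ is $O(L)$ under $\omega$ and along the reference. Proposition \ref{prop:regen} now gives the stated cost.
\end{proof}

\begin{thm}\label{thm:main}
In both models, Algorithm \ref{alg:exact} returns an exact sample from $\pi$.
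\begin{enumerate}
\item[(i)] In (Q), it uses on average $O(\gamma^{-3}L^5n)$ draws from one-dimensional tilts and evaluations of the $\hatm_i$, $O(\gamma^{-4}L^6)$ products with $J$, and $O(\gamma^{-4}L^6n)$ other operations.
\item[(ii)] In (S), it uses on average $O(\kappa^3n(kL)^C)$ operations and evaluations of the $U_S$ and $\nabla U_S$.
\end{enumerate}
The exponent $C$ and the implied constants are absolute.
\end{thm}

\begin{proof}
Exactness follows from Propositions \ref{prop:regen} and \ref{prop:meet}. By Proposition \ref{prop:regen}, it suffices to bound the mean cost of one reference run and one follower started from $\pi$. Since $K=O(H)$, these need $O(H)$ draws from tilts and conditional laws, Gaussian vectors, products with $J$, evaluations of $\hatm$ and cluster computations.

In (Q), $H=O(\gamma^{-3}L^5)$. Given its past, $\overline Y_t$ has law $\nu^{J\overline\phi_t}$, so Lemma \ref{lem:implementation}(a) applies and gives (i).

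In (S), $H$ is $\kappa^3$ times a quantity polynomial in $k$ and $L$. The matrices $J$ and $\Sigma$ are scalar. Each $\phi_t$ has law $\rho$, so $\E|\phi_t|$ is moderate by (\ref{eq:psi}). The same holds for the points visited in the return move. For the reference, (\ref{eq:tilts}) and (\ref{eq:step}) give $\E|\overline\phi_{t+1}|\leq\E|\overline\phi_t|+O(M/\gamma)$. All arguments $\theta,y$ therefore have moderate mean norm, and $\E\log(2+|\theta|+|y|)=O(L)$. Lemma \ref{lem:implementation}(b) gives (ii).
\end{proof}

\subsection{Settings and Extensions}\label{sec:settings}

\subsubsection{Avoiding the function $\tau$}

The exact solution of (\ref{eq:tau}) can be avoided, at the price of a factor polynomial in $k$ and $L$ in the number of elementary operations. In Step 4 of Algorithm \ref{alg:couple}, label the two points of the cluster lexicographically, so that the labelling is $\mathcal F$-measurable. Let $f,f^*$ be the two mixture densities of the coordinate $z$, and let $T$ be the increasing map from $f$ to $f^*$. Draw $z^*\sim f^*$. If $a>sR\sqrt\ell$, use $z^*$ in place of $T(z)$.

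Otherwise, put $w=3R\sqrt\ell$ and $h=e^{-R^2}$. On $[-w,w]$, the identity $T'=f/(f^*\circ T)$ gives $1/2\leq T'\leq2$ and $|T''|=O(w)$. Let $\widetilde T$ be piecewise linear with knots in $h\mathbb Z\cap[-w,w]$. Its value at a knot is a deterministic approximation of $T$ to within $h^2$, found by bisection using the power series of $\Phi$. Then $\widetilde T$ is increasing. Both it and its inverse can be evaluated, by binary search over the knots, in time polynomial in $R$ and $\ell$.

Apply to $(z,z^*)$ the Metropolis--Hastings step for $f\otimes f^*$ given by the involution
\[
(z,z^*)\mapsto(\widetilde T^{-1}(z^*),\widetilde T(z)),
\]
rejecting where it is undefined. Use the second coordinate in place of $T(z)$. It has density $f^*$ when $z\sim f$, so Proposition \ref{prop:exact} still holds.

We have $(f^*\circ\widetilde T)\,\widetilde T'/f=1+O(hw)$. On $\mathcal E$, the step is therefore accepted except with negligible probability, and then returns $T(z)+O(h)$. In every case the discrepancy is at most $|z|+|z^*|+a$. The sum of these bounds over clusters has $L^4$ norm at most a moderate multiple of $1+|\Del|$, where $\Del$ stands for $\theta'-\theta$. Thus $W$ changes in $L^2$ by a negligible multiple of $1+|\theta'-\theta|$. The last step of the proof of Proposition \ref{prop:move} absorbs this change.

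\subsubsection{Limitations}

Theorem \ref{thm:main} is a complexity result. The constants and the powers of $L$ are large, and we do not claim that these settings give a practical algorithm. ERS is also exact for every ensemble size, and can be interrupted without bias. By contrast, our Bernoulli factory relies on the bound $p\geq1/2$, so the constants supplied in (Q) or (S) must be valid, and a run must be completed.

\section{Examples}\label{sec:examples}

\subsection{Latent Gaussian models}

Let $\pi(\dd x)\propto e^{-x^\top\Omega x/2}\prod_ig_i(x_i)\,\dd x$, where $\alpha I\preceq\Omega\preceq\beta I$ with $\alpha>0$. The $g_i$ are log-concave and may be non-smooth or vanish outside an interval. Rescale so that $\alpha+\beta=1$, and take
\[
J=I-\Omega,\qquad q_i(\dd x)\propto g_i(x)e^{-x^2/2}\dd x.
\]
The tilts are $1$-strongly log-concave, so the spectral and variance conditions of (Q) hold with $\gamma=1/(1+\beta/\alpha)$. The mean and mode of a unimodal law differ by at most $\sqrt3$ standard deviations. A point within distance one of the mode can thus serve as $\hatm_i$, with $b=3$.

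Suppose that $\beta/\alpha$ is bounded and $|\hatm(0)|$ is polynomial in $n$. One exact sample then takes $O(\log^6n)$ products with $\Omega$, and $O(n\log^5n)$ univariate log-concave draws and approximate mode evaluations. This covers Gaussian laws truncated to a box, and Poisson or logistic observations of a Gaussian field. It covers the stochastic volatility model of \citep{DDR}, and its spatial versions on any graph.

\subsection{Spin glasses}

Let $\pi(x)\propto\exp\{x^\top Ax/2+h\cdot x\}$ on $\{-1,1\}^n$, for an arbitrary field $h$. Suppose that the spectrum of $A$ lies in a known interval of length $1-2\gamma$. Adding a multiple of $I$ to $A$ leaves $\pi$ unchanged. So (Q) holds with $q_i(\pm1)\propto e^{\pm h_i}$, $\hatm_i=0$ and $b=1$. An exact sample takes $O(\gamma^{-4}\log^6(n/\gamma))$ products with $A$. For each fixed interval length greater than one, even approximate sampling is NP-hard \citep{GKK}.

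In the Sherrington--Kirkpatrick model at inverse temperature $\beta$, the entries of $A$ above the diagonal are independent $\N(0,\beta^2/n)$. The extreme eigenvalues converge to $\pm2\beta$. Fix $\beta<1/4$. With probability tending to one over $A$, the spectral condition holds, and the algorithm is exact with expected cost $O(n^2\log^6n)$. The input has size of order $n^2$, and the absolute row sums of $A$ grow like $\sqrt n$.

\subsection{Non-Gaussian interactions}

On a graph of bounded degree, let
\[
U(x)=\sum_iU_i(x_i)+\sum_{i\sim j}U_{ij}(x_i,x_j).
\]
Suppose that the $U_i$ are uniformly strongly convex, the $U_{ij}$ are convex, all gradients are uniformly Lipschitz, and $|\nabla U(0)|$ is polynomial in $n$. Huber and logistic interactions with couplings of either sign are examples. Theorem \ref{thm:main}(ii) gives an exact sample in expected time $n(\log n)^{O(1)}$. The interactions can have any fixed strength, and the graph can be an expander.

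\begin{thebibliography}{99}
\bibitem{AJ} K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. arXiv:2106.15992, 2021.
\bibitem{AJKPV} N. Anari, V. Jain, F. Koehler, H.T. Pham and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. \emph{Symposium on Theory of Computing}, 2022.
\bibitem{ALZ} F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
\bibitem{BB} R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{Journal of Functional Analysis}, vol. 276, 2019.
\bibitem{BR} A. Beskos and G.O. Roberts. One-shot CFTP; application to a class of truncated Gaussian densities. \emph{Methodology and Computing in Applied Probability}, vol. 7, 2005.
\bibitem{BL} H.J. Brascamp and E.H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, vol. 22, 1976.
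\bibitem{Chan} J.C.C. Chan. Exact rejection sampling for non-Gaussian state space models. arXiv:2608.21619, 2026.
\bibitem{DDR} G. Deligiannidis, A. Doucet and S. Rubenthaler. Ensemble rejection sampling. arXiv:2001.09188, 2020.
\bibitem{EKZ} R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probability Theory and Related Fields}, vol. 182, 2022.
\bibitem{CI} \emph{Exact local sampling from coupling independence}. arXiv:2612.31093, 2026.
\bibitem{FGY} W. Feng, H. Guo and Y. Yin. Perfect sampling from spatial mixing. arXiv:1907.06033, 2019.
\bibitem{GKK} A. Galanis, A. Kalavasis and A.V. Kandiros. On sampling from Ising models with spectral constraints. \emph{APPROX/RANDOM}, 2024.
\bibitem{GLMP} A. G\"obel, J. Liu, P. Manurangsi and M. Pappik. Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882, 2024.
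\bibitem{LDL} A. Lee, A. Doucet and K. {\L}atuszy\'nski. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770, 2014.
\bibitem{LST} Y.T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{Conference on Learning Theory}, 2021.
\bibitem{Murdoch} D.J. Murdoch. Exact sampling for Bayesian inference: unbounded state spaces. \emph{Fields Institute Communications}, vol. 26, 2000.
\bibitem{MG} D.J. Murdoch and P.J. Green. Exact sampling from a continuous state space. \emph{Scandinavian Journal of Statistics}, vol. 25, 1998.
\bibitem{MGM} I. Murray, Z. Ghahramani and D.J.C. MacKay. MCMC for doubly-intractable distributions. \emph{Uncertainty in Artificial Intelligence}, 2006.
\bibitem{Neal} R.M. Neal. Markov chain sampling for non-linear state space models using embedded hidden Markov models. arXiv:math/0305039, 2003.
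\bibitem{PB} L. P\'eron and L. Budzynski. Perfect sampling of Ising spin glasses with bounding chains. arXiv:2610.37300, 2026.
\bibitem{PW} J.G. Propp and D.B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures \& Algorithms}, vol. 9, 1996.
\bibitem{RMC} O. Redner, J. Machta and L.F. Chayes. Graphical representations and cluster algorithms for critical points with fields. \emph{Physical Review E}, vol. 58, 1998.
\bibitem{Sheffield} S. Sheffield. Random surfaces. \emph{Ast\'erisque}, vol. 304, 2005.
\bibitem{Wilson} D.B. Wilson. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). arXiv:math/9912225, 2000.
\end{thebibliography}
\end{document}
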